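# Differentially Private Sparse Reward Estimation with Hidden Annotator Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Private reward learning is meant to protect the people who supply preference labels. Existing theory lets the adversary know which comparisons each annotator was shown, although the curator draws this assignment and need never publish it. We determine what is gained by hiding it, while protecting each annotator's entire preference function.

Consider $n$ annotators who give $m$ labels each under an $s$-sparse Bradley–Terry–Luce reward. With a public assignment, privacy adds at least order $s^2/(mn^2\varepsilon^2)$ to the squared error. With hidden i.i.d. comparisons and $n\varepsilon\ge\widetilde\Omega(\sqrt s)$, we prove that the minimax rate under $(\varepsilon,\delta)$-privacy is
$$\widetilde\Theta\Big(\frac{s}{nm}+\frac{s\min\{m,\sqrt s\}}{mn^2\varepsilon^2}\Big),$$
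and we attain it in linear time. If the curator may choose and repeat comparisons, the privacy term becomes $\widetilde\Theta(s/(mn^2\varepsilon^2))$. This follows from a reduction that applies to every learner and every reward class, and loses only a constant fraction of the labels once $n\ge\mathrm{polylog}/\varepsilon^2$. Under pure differential privacy both gains disappear.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons. These labels reveal the opinions of the annotators, which has motivated reward estimation under differential privacy (DP) [1, 2, 3].

The known costs grow quickly with model size. Ding et al. [1] use sparsity to remove the ambient dimension $d$. With one label per person, they obtain squared error $\widetilde O(s/n+s^2/(n\varepsilon)^2)$ under Sample-DP and $\widetilde O(s/(n\varepsilon^2))$ by randomized response. Their general Label-DP lower bound has privacy term only $s/(n\varepsilon)^2$, and they ask for better mechanisms. When each person gives $m$ labels, the guarantee of Zhang et al. [3] again has a privacy term quadratic in the number of parameters.

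These works treat the comparisons shown to each annotator as fixed and known. In an annotation pipeline, the curator draws them at random from a pool. The pool can be public while the draws stay secret, just as minibatches stay secret in DP-SGD.

> *How much does it cost to protect an annotator's preferences when the assignment of comparisons is hidden?*

**Table 1.** Privacy cost in squared $\ell_2$ error for $m\ge\sqrt s$. The non-private error is $\widetilde\Theta(s/(nm))$. The passive upper bound assumes $n\varepsilon\ge\widetilde\Omega(\sqrt s)$, and the last column omits logarithms.

| Assignment | Privacy | Privacy term | Annotators needed for the non-private rate |
|---|---|---|---|
| Public, i.i.d. | $(\varepsilon,\delta)$ | $\Omega(s^2/(mn^2\varepsilon^2))$ | at least $s/\varepsilon^2$ |
| Hidden, arbitrary | pure | $\widetilde\Omega(s^2/(mn^2\varepsilon^2))$ | at least $s/\varepsilon^2$ |
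| **Hidden, i.i.d. (passive)** | $(\varepsilon,\delta)$ | $\widetilde\Theta(s^{3/2}/(mn^2\varepsilon^2))$ | $\sqrt s/\varepsilon^2$ |
| **Hidden, chosen (active)** | $(\varepsilon,\delta)$ | $\widetilde\Theta(s/(mn^2\varepsilon^2))$ | $1/\varepsilon^2$ |

Our contributions are the following.

- **An $s^{3/2}$ law for passive feedback.** With i.i.d. comparisons, we give an estimator whose privacy term is smaller by $\sqrt s$, up to logarithms, than that of any user-level Label-DP estimator. A matching lower bound shows that the exponent $3/2$ is correct (Theorems 4.1 and 4.3).
- **Privacy for arbitrary reward models.** With active feedback, we give a private oracle that supplies $m\min\{n,n^2\varepsilon^2/\mathrm{polylog}\}$ labels, up to a constant, to any adaptive learner. This number does not depend on the model and is optimal up to logarithms (Theorems 4.4 and 4.6).
- **What the gains require.** Neither gain is possible with a public assignment or with $\delta=0$ (Theorem 4.7).

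## 2 Related Work

**Private reward learning and user-level privacy.** Chowdhury et al. [2] introduced label-private reward estimation, which [1] extends to sparse rewards and [3] to user-level privacy. For isotropic features and constant curvature, the bound of [3] reads $\widetilde O(d/(nm)+d^2/(mn^2\varepsilon^2))$. The general user-level theory [4, 5, 6] also requires privacy for every realized sample. Our definition treats a person's potential answers as her record, as in private bandits [7].

**Amplification and private prediction.** For $m\le\sqrt s$, our upper bounds follow from amplification by shuffling and subsampling [8, 9]. Those results supply about $n^2\varepsilon^2$ labels at most, however large $m$ is. Our algorithms pass this limit. Private prediction [10, 11, 12] exploits agreement among teachers, but it evaluates every teacher on each query and reads its prediction exactly. Our oracle sees only noisy answers and uses $O(1)$ of them per label when $n\ge\mathrm{polylog}/\varepsilon^2$.

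**Techniques we build on.** We use sparse-vector release with individual filters [13, 14], the cross-product statistic from high-dimensional testing [15], information bounds on selection bias [16], and decreasing soft thresholds [17]. The audit lengths follow Levin's work-investment strategy [18]. The lower bounds start from the score attack [19] and packing [20]. Neither applies directly to a hidden assignment, and we supply the missing step by analytic continuation.

## 3 Preliminaries

A comparison is a prompt with two responses, represented by their feature difference $x\in[-1,1]^d$. Annotator $i$ has a *preference function* $p_i$ with values in $[0,1]$. Each time she is shown $x$, she returns an independent $\mathrm{Bernoulli}(p_i(x))$ label. A *panel* is a tuple $(p_1,\dots,p_n)$.

A *protocol* asks each annotator at most $m$ questions, possibly adaptively, and releases an output. It is *passive* if each annotator is shown $m$ independent draws from a public pool distribution $\mathcal D$.

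**Definition 3.1 (Annotator-DP).** A protocol is $(\varepsilon,\delta)$-Annotator-DP if, for any two panels that differ in one function, the output laws satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$. The probabilities include the protocol's choice of questions.

The functions $p_i$ are arbitrary. A $\{0,1\}$-valued function is simply the table of choices a person would make, and on such tables this is ordinary DP.

A passive protocol is *user-level Label-DP* [3] if the same inequality holds for each fixed assignment when all labels of one annotator change. For $m=1$ this is the Label-DP of [1]. Averaging over the data shows that it implies Annotator-DP. Thus Annotator-DP is the weaker requirement, and it relies on the assignment staying secret.

Accuracy is measured under the Bradley–Terry–Luce model: $p_i(x)=\sigma(\langle x,\theta^*\rangle)$ for all $i$, where $\sigma(t)=1/(1+e^{-t})$.

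**Assumption 3.2.** (a) $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le B$. (b) For $x\sim\mathcal D$, we have $\mathbb Exx^\top\succeq\mu I$ and $\mathbb Ee^{\langle v,x\rangle}\le e^{\gamma\|v\|_2^2/2}$ for all $v$.

Part (b) strengthens the covariance bound of [1]. That bound alone permits reward gaps of order $B\sqrt s$, where the logistic loss is almost flat.

The *risk* of a protocol is the supremum of $\mathbb E\|\hat\theta-\theta^*\|_2^2$ over all $\theta^*$ satisfying (a). Throughout, $0<\varepsilon\le1$, and constants $c,C$ depend at most on $B,\mu,\gamma$. In the upper bounds, $0<\delta<1$ and $L=C_0\log(2nmd/\delta)$ for a large absolute constant $C_0$. A tilde hides powers of logarithms.

## 4 Annotator-Private Sparse RLHF

### 4.1 Passive Feedback

Scale an annotator's average gradient so that each coordinate has unit sampling noise. On $s$ coordinates this noise has squared norm about $s$, and ordinary clipping must allow for all of it. When the assignment is hidden, only the *mean* of the vector needs to be small. The inner product of two independent copies estimates the squared norm of that mean to within about $\sqrt s$. Algorithm 1 filters annotators with this statistic while it selects coordinates.

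Below, $W$ and $W_k$ denote fresh standard logistic variables, with density $\sigma'$, and $C_1$ is a large absolute constant.

**Algorithm 1: Cross-Filter**

*Input:* vectors $z_i,z_i',z_i''\in\mathbb R^d$ for $i\le n$, radius $R$, integer $h$, privacy parameter $\varepsilon_0$.

1. Set $Q=2R^2+4L\sqrt h$, $\rho=C_1L\sqrt Q/\varepsilon_0$, $H=\emptyset$ and $o=0\in\mathbb R^d$.
2. For $k=1,\dots,d$, as long as $|H|<h$:
   - For each $i$, let $I_{ik}=\mathbf 1\{\sum_{j\in H\cup\{k\}}z'_{ij}z''_{ij}\le Q\}$.
   - Let $w_k=\sum_iI_{ik}z_{ik}+\rho W_k$.
   - If $|w_k|>2nR/\sqrt h$ (a *hit*), set $o_k=w_k/n$ and add $k$ to $H$.
3. Output $o$.

Let $\omega$ be the curvature constant of Fact A.1. Put $h=\lceil144s/\omega^2\rceil$ and $\alpha_t=B(1-\omega/2)^t$. Write $\mathrm{Soft}_\lambda$ for coordinatewise soft thresholding and $\Pi_B$ for projection onto the ball of radius $B$.

**Algorithm 2: Cross-Filtered Soft Thresholding**

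1. Split each annotator's data into $3T$ blocks of size $m'=\lfloor m/(3T)\rfloor$. Set $\beta=\sqrt{m'/(4\gamma)}$ and $\theta^0=0$.
2. For $t=0,\dots,T-1$:
   - Let $z_i,z_i',z_i''$ be $\beta$ times the averages of $(\sigma(\langle x,\theta^t\rangle)-y)x$ over three unused blocks of annotator $i$.
   - Run Algorithm 1 with $R=\beta\gamma\alpha_t$ and $\varepsilon_0=\varepsilon/(4T)$, and set $\hat g^t=o/\beta$.
   - Set $\theta^{t+1}=\Pi_B\,\mathrm{Soft}_{3\alpha_t/\sqrt h}(\theta^t-\hat g^t/\gamma)$.
3. Output $\theta^T$.

**Theorem 4.1.** Let Assumption 3.2 hold and $n\varepsilon\ge C\sqrt sL^3$. There is a passive $(\varepsilon,\delta)$-Annotator-DP protocol that uses $O(nmd)$ arithmetic operations and has risk
$$\widetilde O\Big(\frac{s}{nm}+\frac{s\min\{m,\sqrt s\}}{mn^2\varepsilon^2}\Big).$$

**Remark 4.2.** The protocol is Algorithm 2 for large $m$ and shuffled randomized response for small $m$. Its privacy uses the sub-Gaussian bound on the public pool and places no restriction on the preference functions. It does not need any question to be repeated.

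**Theorem 4.3.** Let $\mathcal D$ be uniform on $\{\pm1\}^d$ and let $\delta\le\varepsilon/\sqrt s$. Every passive $(\varepsilon,\delta)$-Annotator-DP protocol has risk at least
$$c\min\Big\{1,\ \frac{s}{nm}+\frac{s\min\{m,\sqrt s\}}{mn^2\varepsilon^2\log^2(3s/\varepsilon)}\Big\}.$$

### 4.2 Active Feedback

The extra factor $\sqrt s$ is the cost of testing an annotator on comparisons that never recur. Repeating a question removes this cost for every reward class.

A *learner* submits comparisons adaptively. We say that a protocol *supplies $N$ labels* if two conditions hold for every learner that makes $N$ queries.

- The learner's view is $(\varepsilon,\delta)$-Annotator-DP.
- If all annotators share a function $p$, the view is within total variation $\delta/(nm)$ of the view produced by independent $\mathrm{Bernoulli}(\frac14+\frac12p(x))$ answers.

These answers are ordinary labels flipped with probability $1/4$, whatever $\varepsilon$ and $m$ are.

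**Algorithm 3: Randomized Response with Repeats**

Set $k=\lfloor m/(10L)\rfloor$, $D=c_1n^2\varepsilon^2/L^3$, $N=\lfloor\min\{nm/8,kD\}\rfloor$ and $A=[n]$, where $c_1$ is a small absolute constant. There are two subroutines.

- $\mathrm{Ask}(l,x)$ shows $x$ to annotator $l$ and flips her answer with probability $1/4$.
- $\mathrm{Draw}(x)$ halts the protocol if $|A|+\frac n{4L}W<\frac{3n}4$. Otherwise it returns $\mathrm{Ask}(l,x)$ for a uniform $l\in A$, or a fair coin if $A$ is empty.

For $t=1,\dots,N$:

1. Receive $x_t$ and return $\mathrm{Draw}(x_t)$ to the learner.
2. Sample $K_t\in\{0,\dots,k\}$ with $\mathbb P(K_t\ge j)=1/(Dj)$ for $1\le j\le k$.
3. (Audit.) For $j=1,\dots,K_t$, let $y_j=\mathrm{Draw}(x_t)$ and let $y_{l,j}=\mathrm{Ask}(l,x_t)$ for each $l\in A$. Then delete from $A$ every $l$ with $|\sum_{j'\le j}(y_{l,j'}-y_{j'})|>2\sqrt{jL}$.

The protocol also halts before it would ask anyone more than $m$ questions.

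**Theorem 4.4.** Let the set of comparisons be arbitrary, and take $L=C_0\log(2nm/\delta)$. There are absolute constants $c,C$ such that, if $n\varepsilon\ge CL^2$, a polynomial-time protocol supplies
$$N\ge c\,m\min\{n,\ n^2\varepsilon^2/L^4\}$$
labels.

**Corollary 4.5.** Let $n\varepsilon\ge CL^2$, and let $N$ be as in Theorem 4.4.

(a) Under Assumption 3.2, some $(\varepsilon,\delta)$-Annotator-DP protocol has risk $\widetilde O\big(\frac s{nm}+\frac s{mn^2\varepsilon^2}\big)$.

(b) For each $b\in(0,\frac12)$ there is $c_b>0$ such that any learner making at most $c_bN$ adaptive queries can be run with $(\varepsilon,\delta)$-Annotator-DP. If all annotators share a function $p$ with values in $[b,1-b]$, its output is within total variation $\delta+e^{-c_bN}$ of its output on unflipped labels.

Part (b) covers neural reward models, direct preference optimization and online RLHF, with no change to the training algorithm.

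**Theorem 4.6.** Let $\delta\le\varepsilon$. Every $(\varepsilon,\delta)$-Annotator-DP protocol has risk at least
$$c\min\Big\{1,\ \frac s{nm}+\frac s{mn^2\varepsilon^2\log^2(3/\varepsilon)}\Big\}.$$
If also $\delta\le1/10$ and $n\varepsilon\ge1$, no protocol supplies more than $Cm\min\{n,n^2\varepsilon^2\log^2(3/\varepsilon)\}$ labels.

### 4.3 Public Assignment and Pure Privacy

**Theorem 4.7.** (a) Let $\mathcal D$ be uniform on $\{\pm1\}^d$ and let $\delta\le1/(16nm)$. Every $(\varepsilon,\delta)$ user-level Label-DP estimator has risk at least $c\min\{1,s^2/(mn^2\varepsilon^2)\}$.

(b) Every $(\varepsilon,0)$-Annotator-DP protocol, passive or not, has risk at least
$$c\min\Big\{1,\ \frac{s^2}{mn^2\varepsilon^2\log^2(3/\varepsilon)\log(8nm)}\Big\}.$$

Part (a) is a direct adaptation of the score attack [19]. We include it to show that the rates above cannot be reached under the earlier definitions.

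## 5 Conclusion

The quadratic cost of private sparse reward estimation depends on revealing who was asked what. Hiding the assignment lowers the exponent of $s$ from $2$ to $3/2$. Allowing repeated questions lowers it to $1$, and then $\mathrm{polylog}/\varepsilon^2$ annotators suffice to train any reward model at a constant-factor cost in labels. Both exponents are optimal.

## A Supporting Lemmas and Facts

A probability is *negligible* if it is at most $(2nmd)^Ce^{-L}$ for an absolute constant $C$. We choose $C_0$ so that every such quantity below is at most $\delta/(nm)$. "Whp" means outside a negligible event. We write $\mathbb P\approx_\varepsilon\mathbb Q$ if the DP inequality holds in both directions with negligible additive term. Unmarked norms are Euclidean.

**Fact A.1.** Let $\mathcal L$ be the population logistic loss. There is $\omega=\omega(B,\mu,\gamma)>0$ such that $\omega\gamma I\preceq\nabla^2\mathcal L(\theta)\preceq\gamma I/4$ whenever $\|\theta\|\le B$.

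*Proof.* The upper bound follows from $\sigma'\le1/4$. For a unit vector $v$ and $u>0$,
$$\mathbb E\,\sigma'(\langle x,\theta\rangle)\langle x,v\rangle^2\ge\sigma'(u)\Big(\mu-\sqrt{\mathbb E\langle x,v\rangle^4\;\mathbb P(|\langle x,\theta\rangle|>u)}\Big).$$
By sub-Gaussianity, the bracket is at least $\mu/2$ for a large constant $u$. ∎

**Fact A.2.** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the bounds $\sum X_t\le2\sum\bar X_t+L$ and $\sum\bar X_t\le2\sum X_t+2L$ fails with probability at most $e^{-L}$.

This is the exponential supermartingale bound, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**Lemma A.3 (Composition).** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence, and let $1+\zeta_t$ be the conditional likelihood ratio of $\mathbb P$ to $\mathbb Q$ at step $t$. Let $\eta_t,v_t\in[0,\infty]$ be functions of the past with $|\zeta_t|\le\eta_t$ and $\mathbb E_{\mathbb Q}[\zeta_t^2\mid\text{past}]\le v_t$. Suppose that whp under *one* of the two laws,
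$$\max_t\eta_t\le\frac\varepsilon{8L},\qquad\sum_tv_t\le\frac{\varepsilon^2}{32L}.$$
Then $\mathbb P\approx_\varepsilon\mathbb Q$.

*Proof.* Stop just before the first step that would violate either bound. Let $\Lambda$ be the stopped likelihood ratio, and put $\nu=2L/\varepsilon\ge2$. For $|a|\le2\nu$ and $|\zeta|\le1/(4\nu)$, Taylor's theorem gives $(1+\zeta)^a\le1+a\zeta+8\nu^2\zeta^2$. Hence $\mathbb E_{\mathbb Q}\Lambda^a\le e^L$.

Markov's inequality with $a=1+\nu$ and $a=-\nu$ gives $\mathbb P(\Lambda>e^\varepsilon)\le e^{-L}$ and $\mathbb Q(\Lambda<e^{-\varepsilon})\le e^{-L}$. So the stopped sequences are $(\varepsilon,e^{-L})$-indistinguishable. Early stopping is negligible under one law, and therefore under both. ∎

**Lemma A.4 (One logistic step).** Let $U$ be independent of $W$, with $|U|\le1$, and put $\eta=|\mathbb EU|+2\mathbb EU^2$. Let $\phi$ be constant outside a set $\mathcal H$, and put $\pi=\mathbb P(W\in\mathcal H)$. The likelihood ratio $1+\zeta$ of $\phi(W+U)$ to $\phi(W)$ satisfies $|\zeta|\le\eta$ and $\mathbb E\zeta^2\le2\pi\eta^2$.

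*Proof.* The logistic density $f$ satisfies $|f'|\le f$ and $|f''|\le f$. Taylor's theorem gives $|\mathbb Ef(w-U)-f(w)|\le\eta f(w)$. This ratio bound is preserved by $\phi$. Since $\phi$ is constant off $\mathcal H$, we also have $\mathbb E|\zeta|\le2\int_{\mathcal H}\eta f=2\pi\eta$. ∎

**Fact A.5 (Shuffling).** If $n^2\varepsilon^2\ge CmL^3$, some protocol supplies $c\min\{nm,n^2\varepsilon^2/L^2\}$ labels. It can be taken passive when the queries are i.i.d. from $\mathcal D$.

*Proof.* Make $m$ passes. In each pass, apply Ask to $n'=\min\{n,\lfloor cn^2\varepsilon^2/(mL^2)\rfloor\}$ distinct random annotators in random order. Note that $n'\ge48L$.

By [8, Theorem 3.1], adaptive $(\log3)$-private local randomizers applied to $n'\ge48L$ shuffled records are $(C\sqrt{L/n'},4e^{-L})$-DP. Subsampling [9] multiplies the quantity $e^{\varepsilon}-1$ by $n'/n$. So each pass has privacy parameter at most $C\sqrt c\,\varepsilon/\sqrt{mL}$. Advanced composition [21, Theorem 3.20] multiplies this by $O(\sqrt{mL})$, with negligible additive term. For identical annotators, the labels have exactly the required law. ∎

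**Lemma A.6.** Let $F$ be holomorphic near the strip $|\mathrm{Im}\,z|\le w$. Suppose $|F|\le V$ on the strip and $|F|\le\eta\le V/e$ on the real line. Then $|F'(0)|\le e\eta\log(V/\eta)/w$.

*Proof.* The three-lines theorem gives $|F(z)|\le\eta(V/\eta)^{|\mathrm{Im}\,z|/w}$. Apply Cauchy's estimate on the disc of radius $w/\log(V/\eta)$. ∎

## B Main Proofs

### B.1 Proof of Theorem 4.1

In Lemmas B.1 and B.2, all $3n$ input vectors are independent. The vectors $z_i,z_i',z_i''$ are copies of $u_i+\xi$, where $u_i$ is deterministic and
$$\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}\quad\text{for all }v.\tag{1}$$
The law of $\xi$ may depend on $i$.

Fix $i$ and a set $J$ with $|J|\le h$. Write $u=u_i$, and let $\xi',\xi''$ be the fluctuations of $z_i',z_i''$. Whp,
$$\|\xi'\|_\infty\le\sqrt{2L},\qquad|\langle\xi'_J,\xi''_J\rangle|\le2L\sqrt h,\qquad|\langle u_J,\xi'_J+\xi''_J\rangle|\le2\sqrt L\|u_J\|.$$
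Consequently, whp,
$$\Big|\sum_{j\in J}z'_{ij}z''_{ij}-\|u_J\|^2\Big|\le\tfrac12\|u_J\|^2+4L\sqrt h.\tag{2}$$

**Lemma B.1 (Privacy).** Replace the law of one annotator's vectors by any other law of this form. The two output laws of Algorithm 1 satisfy $\approx_{4\varepsilon_0}$.

*Proof.* Fix that annotator $i$, and write $u=u_i$ and $I_k=I_{ik}$. Let the transcript begin with all input vectors except $z_i$, followed by $o_1,o_2,\dots$. Every filter at step $k$ is then a function of the past. Consider three laws, which differ in what annotator $i$ adds to $w_k$:

- under $\mathbb P_0$ she adds nothing;
- under $\mathbb P_1$ she adds $I_ku_k$;
- under $\mathbb P_2$ she adds $I_k(u_k+\xi_k)$, with $\xi$ conditioned on $\|\xi\|_\infty\le\sqrt{2L}$.

The true law is within negligible total variation of $\mathbb P_2$. The output under $\mathbb P_0$ does not depend on annotator $i$. So it suffices to prove $\mathbb P_0\approx_{\varepsilon_0}\mathbb P_1\approx_{\varepsilon_0}\mathbb P_2$.

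*Step 1: the mean.* Work under $\mathbb P_0$, and let $\pi_k$ be the conditional probability of a hit. The sets $H\cup\{k\}$ are independent of $(z_i',z_i'')$, so whp (2) holds for all of them. Then $I_k=1$ implies $\|u_{H\cup\{k\}}\|^2\le4Q$.

In particular $I_ku_k^2\le4Q$ for every $k$. Applying the implication at the last hit with $I_k=1$ gives $\sum_{\text{hits}}I_ku_k^2\le4Q$. Fact A.2, with $X_k=\mathbf 1\{\text{hit at }k\}\min\{1,I_ku_k^2/(4Q)\}$, now gives whp
$$\sum_k\pi_kI_ku_k^2\le16QL.$$
By Lemma A.4 with $U=I_ku_k/\rho$, we may take $\eta_k\le6\sqrt Q/\rho$ and $\sum_kv_k\le288QL/\rho^2$. For large $C_1$, Lemma A.3 yields $\mathbb P_1\approx_{\varepsilon_0}\mathbb P_0$.

*Step 2: the fluctuation.* Condition on the initial part of the transcript. Work under $\mathbb P_2$, and let $\pi_k$ now be the conditional hit probability under $\mathbb P_1$. Put
$$M_k=\mathbb E_2[\xi_k\mid o_1,\dots,o_{k-1}],\qquad\bar\eta=3\sqrt{2L}/\rho\le\varepsilon_0/(8L).$$
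Apply Lemma A.4 with $U=I_k\xi_k/\rho$, where $\xi$ has its posterior law. This gives $\eta_k\le|M_k|/\rho+4L/\rho^2\le\bar\eta$ and
$$\sum_kv_k\le\frac4{\rho^2}\sum_kM_k^2+\frac{64L^2}{\rho^4}\sum_k\pi_k.\tag{3}$$
The hit probability under $\mathbb P_2$ is at least $\pi_k/2$, and there are at most $h$ hits. By Fact A.2, whp $\sum_k\pi_k\le4(h+L)$.

To bound $\sum_kM_k^2$, we bound the information that $o$ carries about $\xi$. For fixed $\xi$, let $\Lambda_\xi$ be the likelihood ratio of $o$ against $\mathbb P_1$. By Lemma A.4, its one-step factors $1+\zeta$ satisfy
$$\mathbb E_1\big[(1+\zeta)^2(1-8\bar\eta^2\mathbf 1\{\text{hit}\})\mid\text{past}\big]\le1+2\pi_k\bar\eta^2-8\bar\eta^2\pi_k/4=1.$$
There are at most $h$ hits, so $\mathbb E_1\Lambda_\xi^2\le(1-8\bar\eta^2)^{-h}\le e^{16h\bar\eta^2}$.

Let $\Lambda=\mathbb E_\xi\Lambda_\xi$. The relative entropy of the posterior of $\xi$ to its prior is $\mathcal K=\mathbb E_2[\log(\Lambda_\xi/\Lambda)\mid o]$. The Jensen and Cauchy–Schwarz inequalities give
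$$\mathbb E_2e^{\mathcal K/2}\le\big(\mathbb E_2\Lambda_\xi\cdot\mathbb E_2\Lambda^{-1}\big)^{1/2}=\big(\mathbb E_\xi\mathbb E_1\Lambda_\xi^2\big)^{1/2}\le e^{8h\bar\eta^2}.$$

Let $\bar M=\mathbb E_2[\xi\mid o]$. The conditioned prior satisfies (1) with an extra factor $2$. The Donsker–Varadhan inequality with test function $\langle\bar M,\cdot\rangle$ therefore gives $\|\bar M\|^2\le2\mathcal K+2\log2$. It follows that
$$\big(\mathbb E_2\|\bar M\|^{2L}\big)^{1/L}\le C(h\bar\eta^2+L).$$

The dual form of Doob's maximal inequality states that $\|\sum_k\mathbb E[X_k\mid\mathcal F_k]\|_{L^q}\le q\|\sum_kX_k\|_{L^q}$ for nonnegative $X_k$, any filtration and $q\ge1$. We have $M_k^2\le\mathbb E_2[\bar M_k^2\mid o_1,\dots,o_{k-1}]$. Taking $X_k=\bar M_k^2$ and $q=L$, Markov's inequality gives whp
$$\sum_kM_k^2\le CL(h\bar\eta^2+L)\le CL^2(1+h/\rho^2).$$
Thus (3) is at most $CL^2(\rho^{-2}+h\rho^{-4})$. Since $\rho^2\ge4C_1^2L^3\sqrt h/\varepsilon_0^2$, Lemma A.3 applies for large $C_1$. ∎

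**Lemma B.2 (Accuracy).** Suppose $u_i=u$ for all $i$, with $\|u\|\le R$, and
$$n\varepsilon_0\ge CL^2\sqrt h,\qquad R^2\ge C\Big(\frac{hL}n+\frac{h^{3/2}L^5}{n^2\varepsilon_0^2}\Big).$$
Then whp $\|o-u\|_\infty\le3R/\sqrt h$.

*Proof.* Consider the run with every $I_{ik}$ set to $1$. Its sets $H\cup\{k\}$ are independent of all $z_i',z_i''$. By (2), whp every filter passes along this run, so it coincides with the real run.

Whp, $|w_k/n-u_k|\le\sqrt{2L/n}+\rho L/n\le R/\sqrt h$ for all $k$. A hit then requires $|u_k|>R/\sqrt h$. Fewer than $h$ coordinates satisfy this, so the loop never ends early. A coordinate without a hit has $|u_k|\le3R/\sqrt h$. ∎

**Lemma B.3 (Optimization).** (a) If $\|\theta^t-\theta^*\|\le\alpha_t$ and $\|\hat g^t-\nabla\mathcal L(\theta^t)\|_\infty\le3\gamma\alpha_t/\sqrt h$, then the update of Algorithm 2 satisfies $\|\theta^{t+1}-\theta^*\|\le\alpha_{t+1}$.

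(b) From $N\le nm$ i.i.d. comparisons with labels flipped with probability $1/4$, one can obtain squared error $CsL^2/N$ whp.

*Proof.* (a) Let $w=\theta^t-\nabla\mathcal L(\theta^t)/\gamma$ and $\lambda=3\alpha_t/\sqrt h$. Fact A.1 gives $\|w-\theta^*\|\le(1-\omega)\alpha_t$. After soft thresholding, coordinate $k$ has error at most $|w_k-\theta_k^*|$ off the support of $\theta^*$, and at most $|w_k-\theta_k^*|+2\lambda$ on it. Projection does not increase the error, and $2\lambda\sqrt s\le\omega\alpha_t/2$.

(b) For a flipped label $y$, the variable $2y-\frac12$ has conditional mean $\sigma(\langle x,\theta^*\rangle)$. Split the data into $O(L)$ batches and use one per step. By Hoeffding's inequality, each debiased gradient has $\ell_\infty$ error at most $CL/\sqrt N$ whp. Part (a) applies as long as $\alpha_t^2\ge CsL^2/N$. ∎

*Proof of Theorem 4.1.* Let $T$ be the least $t$ with
$$\alpha_t^2\le C\Big(\frac{sL^2}{nm}+\frac{s^{3/2}L^8}{mn^2\varepsilon^2}\Big).$$
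Then $T=O(L)$. If $T=0$, output $0$.

If $m<\max\{\sqrt s,3T\}$, use Fact A.5 and Lemma B.3(b) instead. The resulting error $\widetilde O(s/(nm)+s/(n\varepsilon)^2)$ is the claimed bound in this range.

Otherwise run Algorithm 2. Let $g=(\sigma(\langle x,\theta^t\rangle)-y)x$, and let $g'$ be an independent copy. For *every* preference function, $|\langle v,g\rangle|\le|\langle v,x\rangle|$. Hence
$$\mathbb Ee^{\langle v,g-\mathbb Eg\rangle}\le\mathbb E\cosh\langle v,g-g'\rangle\le\mathbb E\cosh(2\langle v,x\rangle)\le e^{2\gamma\|v\|^2}.$$
So (1) holds in each round, conditionally on earlier rounds. The rounds use independent blocks, and Lemma B.1 with basic composition gives $(\varepsilon,\delta)$-Annotator-DP.

Under the model, $u=\beta\nabla\mathcal L(\theta^t)$, so $\|u\|\le R$ whenever $\|\theta^t-\theta^*\|\le\alpha_t$. The choice of $T$ and the bound $n\varepsilon\ge C\sqrt sL^3$ give the hypotheses of Lemma B.2 for each $t<T$. Induction with Lemma B.3(a) gives $\|\theta^T-\theta^*\|\le\alpha_T$ whp. The failure event adds at most $4B^2/(nm)$ to the risk. Keeping the filter statistics as running sums gives the operation count. ∎

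### B.2 Proof of Theorem 4.4 and Corollary 4.5

Here $d$ is replaced by $1$ in the definition of negligible. If $m<10L$, use Fact A.5. Otherwise run Algorithm 3, and ignore the cap of $m$ questions until Step 3. For large $C$ we have $D\ge L$, so $\mathbb EK_t\le L/D\le1$.

Put $q_l=\frac14+\frac12p_l$. For every panel, the following hold whp.

- All logistic variables are at most $L$ in absolute value. Hence every completed draw has $|A|\ge n/2$.
- For all $l,t,j$, the first $j$ audit answers of $l$ in round $t$ sum to within $\sqrt{jL}$ of $jq_l(x_t)$.

By the second property, two annotators who both pass check $j$ of round $t$ satisfy
$$j\,(q_i(x_t)-q_l(x_t))^2\le w:=36L.\tag{4}$$

*Step 1: two annotators who differ cannot both stay for long.* Fix $i\ne l$. Put $u_t=(q_i(x_t)-q_l(x_t))^2$, $\lambda=1/(8wD)$ and
$$Y_t=e^{\lambda u_t(1+K_t)}\mathbf 1\{K_tu_t\le w\}.$$
The exponent is at most $1$ when $Y_t\ne0$. Conditionally on the past and on $x_t$,
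$$\mathbb EY_t\le1+4\lambda u_t-\mathbb P(K_tu_t>w).$$
If $u_t>w/k$, then $\lfloor w/u_t\rfloor+1\le\min\{k,2w/u_t\}$, so the last probability is at least $u_t/(2wD)=4\lambda u_t$. If $u_t\le w/k$, then $4\lambda u_t\le1/N$. In both cases $\mathbb EY_t\le1+1/N$. By Ville's inequality, whp all partial products of the $Y_t$ are at most $e^{L+1}$.

Consider the last round in which a draw is made while $i,l\in A$. By (4), every earlier round has $K_tu_t\le w$. So the sum of $u_t$ over the draws of those rounds is at most $(L+1)/\lambda$. Again by (4), the last round contributes at most $w+1$. Thus, whp for all pairs,
$$\sum_{\text{draws with }i,l\in A}(q_i(x_t)-q_l(x_t))^2\le CL^2D.\tag{5}$$

*Step 2: privacy.* Fix $i$. Let $\mathbb P$ be the law of the real run. Let $\mathbb Q$ be the law of the run in which Draw uses $A\setminus\{i\}$, while $i$ is still audited and deleted as before. The learner's view under $\mathbb Q$ does not depend on $p_i$, so it suffices to show $\mathbb P\approx_{\varepsilon/2}\mathbb Q$.

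The transcript consists of the learner's coins, the $K_t$, the audit answers, the halting decisions and the values of the draws. It omits the identities chosen by Draw. The transcript determines $A$. Only the halting decisions and the draws have different conditional laws under $\mathbb P$ and $\mathbb Q$. We check Lemma A.3 under $\mathbb P$.

For a halting decision, Lemma A.4 applies with $|U|\le4L/n$ and with $\pi$ the halting probability. So $\eta\le12L/n$. There is at most one halt, and Fact A.2 gives $\sum\pi\le CL$ whp. These steps contribute at most $CL^3/n^2$ to $\sum v_t$.

For a draw, both Bernoulli parameters lie in $[\frac14,\frac34]$. Their difference is
$$g=\frac{\mathbf 1\{i\in A\}}{|A|(|A|-1)}\sum_{l\in A\setminus\{i\}}(q_i(x_t)-q_l(x_t)).$$
We may take $\eta=4|g|\le4/n$ and $v=6g^2$. By Cauchy–Schwarz and $|A|\ge n/2$,
$$g^2\le\frac{16}{n^3}\sum_l\mathbf 1\{i,l\in A\}(q_i(x_t)-q_l(x_t))^2.$$
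By (5), the draws contribute at most $CL^2D/n^2=Cc_1\varepsilon^2/L$. Lemma A.3 applies once $c_1$ is small and $n\varepsilon/L^2$ is large.

*Step 3: workload and accuracy.* By Fact A.2, whp $\sum_tK_t\le2NL/D+kL\le3kL$. Likewise, whp each annotator is chosen by Draw at most $4(N+3kL)/n+L$ times. Her total workload is then at most $4N/n+5kL\le m$. So the cap changes the law negligibly, on every panel.

Suppose all annotators share $p$. By Hoeffding's inequality, whp the partial sums of the $y_j$ are also within $\sqrt{jL}$ of their means. Then nobody is deleted and the protocol does not halt. The run agrees whp with one that returns independent $\mathrm{Bernoulli}(\frac14+\frac12p(x_t))$ labels. ∎

*Proof of Corollary 4.5.* Part (a) follows from Theorem 4.4 and Lemma B.3(b).

For (b), we use [22, Theorem 2 and Proposition 21]. If $f$ is real analytic on a closed interval $I\subset(0,1)$ and takes values in $(0,1)$, then an $f(q)$-coin can be simulated from $q$-coins. The number of tosses has exponential tails, uniformly in $q\in I$.

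Take $f(q)=2q-\frac12$ on $I=[\frac14+\frac b2,\frac34-\frac b2]$. Each unflipped label then uses $\tau$ supplied labels, where $\mathbb Ee^{\nu\tau}\le2$ for some $\nu=\nu(b)>0$. So $\nu N/2$ queries exhaust the supply with probability at most $2^{\nu N/2}e^{-\nu N}\le e^{-\nu N/2}$. Privacy holds by post-processing. ∎

### B.3 Proof of Theorem 4.3

The term $s/(nm)$ follows from Theorem 4.6, proved below. In all lower bounds we keep only the first $s$ coordinates of the parameter and of the output $M$. We put $a_0=\min\{B,1\}/\sqrt s$.

Fix $a\le a_0$, and draw $\theta$ from the density $\prod_ja^{-1}\cos^2(\pi\theta_j/(2a))$ on $[-a,a]^s$. Project $M$ onto this cube, so that $\|M-\theta\|\le2a\sqrt s$. Write $p_\theta(x)=\sigma(\langle x,\theta\rangle)$, and let
$$S_i=\sum_{j\le m}(y_{ij}-p_\theta(x_{ij}))x_{ij}\in\mathbb R^s.$$
The score $S_0$ of the prior has $\mathbb E\|S_0\|^2=\pi^2s/a^2$. Integration by parts gives $\mathbb E\langle M-\theta,S_0+\sum_iS_i\rangle=s$. By Cauchy–Schwarz,
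$$\mathbb E\|M-\theta\|^2\le sa^2/40\quad\Longrightarrow\quad\sum_{i=1}^n\mathbb E\langle M-\theta,S_i\rangle\ge s/2.\tag{6}$$

We also use the following bound, obtained by integrating the DP inequality. If $Y,Y'$ are $(\varepsilon,\delta)$-indistinguishable and bounded in absolute value by $R$, then
$$|\mathbb EY-\mathbb EY'|\le2\varepsilon\,\mathbb E|Y'|+2\delta R.\tag{7}$$

Fix $i$, and let $v\sim N(0,I_s/s)$ be independent of everything else. For $t\in\mathbb C$, define
$$\Lambda_{t,v}=\prod_{j\le m}\big(1+t(y_{ij}-p_\theta(x_{ij}))\sin\langle v,x_{ij}\rangle\big),\qquad G(t)=\mathbb E[\langle M-\theta,v\rangle\Lambda_{t,v}].$$
Then $G$ is a polynomial with $G(0)=0$. For $x\in\{\pm1\}^s$, Gaussian integration by parts gives $\mathbb E_v[v\sin\langle v,x\rangle]=e^{-1/2}x/s$. Hence
$$G'(0)=e^{-1/2}s^{-1}\,\mathbb E\langle M-\theta,S_i\rangle.\tag{8}$$

*Privacy bounds $G$ on a real interval.* For $t\in[-1,1]$, $\Lambda_{t,v}$ is the likelihood ratio for replacing annotator $i$ by the preference function $p_\theta+tp_\theta(1-p_\theta)\sin\langle v,\cdot\rangle$. Applying (7) conditionally on $(\theta,v)$ gives
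$$|G(t)|\le4\varepsilon a+4\delta a\sqrt s\le8\varepsilon a.$$

*A second moment bounds $G$ on a complex disc.* Let $|t|\le t_0:=\min\{1,s^{1/4}/\sqrt m\}$, and let $v'$ be an independent copy of $v$. Put
$$K=\mathbb E_x\big[p_\theta(x)(1-p_\theta(x))\sin\langle v,x\rangle\sin\langle v',x\rangle\big].$$
As a function of $v'$, $K$ is odd and $\frac14$-Lipschitz. Gaussian concentration gives $\mathbb Ee^{uK}\le e^{u^2/(32s)}$. Since the $m$ comparisons are i.i.d.,
$$\mathbb E\big\|\mathbb E_v[v\Lambda_{t,v}]\big\|^2=\mathbb E\big[\langle v,v'\rangle(1+|t|^2K)^m\big]\le\big(\mathbb E\langle v,v'\rangle^2\cdot\mathbb Ee^{2m|t|^2K}\big)^{1/2}\le2.$$
So $|G(t)|\le3a\sqrt s$ on this disc.

*Combining the bounds.* The function $\tanh$ maps the strip $|\mathrm{Im}\,z|\le\pi/4$ into the closed unit disc. Apply Lemma A.6 to $G(t_0\tanh z)$ with $\eta=8\varepsilon a$ and $V=24a\sqrt s$. This gives
$$|G'(0)|\le C\varepsilon a\log(3s/\varepsilon)/t_0.$$
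By (8), the conclusion of (6) forces $a\ge ct_0/(n\varepsilon\log(3s/\varepsilon))$. Let $a$ be the smaller of $a_0$ and half this value. The risk then exceeds $sa^2/40$, which is the claimed bound. ∎

### B.4 Proof of Theorem 4.6

For a real function $r$, let $\mathbb P_r$ be the output law when every annotator has preference function $\sigma\circ r$. Put $\Gamma=6n\varepsilon\sqrt m\log(3/\varepsilon)$.

**Lemma B.4.** For every $(\varepsilon,\delta)$-Annotator-DP protocol and every event $E$,
$$\mathbb P_{r'}(E)+\delta/\varepsilon\le e^{\Gamma\|r-r'\|_\infty}\big(\mathbb P_r(E)+\delta/\varepsilon\big).$$

*Proof.* Move the annotators from $r$ to $r'$ one at a time. Let $f=(r'-r)/\|r'-r\|_\infty$. Let $F(z)$ be the probability of $E$ when the current annotator uses $\sigma(r+zf)$. In terms of her questions $x_j$ and her signed answers $b_j\in\{\pm1\}$,
$$F(z)=\mathbb E_{z=0}\Big[\mathbf 1_E\prod_j\frac{\sigma(b_j(r(x_j)+zf(x_j)))}{\sigma(b_jr(x_j))}\Big].$$
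The product has at most $m$ factors, and the formula extends holomorphically to $|\mathrm{Im}\,z|<\pi$.

For real $u$ and $|w|<\pi$, we have $|\sigma(u+\mathrm iw)|\le\sigma(u)/\cos(w/2)$. So for $|w|\le1/\sqrt m$,
$$|F(u+\mathrm iw)|\le(1-\tfrac1{8m})^{-m}F(u)\le\tfrac87F(u).$$

Let $\Phi=F(0)+\delta/\varepsilon$. If $\Phi=0$, then $F\equiv0$. Otherwise, privacy gives $|F(u)-F(0)|\le2\varepsilon\Phi$ for all real $u$. Hence $|F-F(0)|\le6\Phi$ on the strip $|\mathrm{Im}\,z|\le1/\sqrt m$. Lemma A.6 yields $|F'(0)|\le6\varepsilon\sqrt m\log(3/\varepsilon)\,\Phi$.

The same argument applies at every real point, so $\log(F+\delta/\varepsilon)$ is $(\Gamma/n)$-Lipschitz. Sum over the $n$ annotators. ∎

Put $a_1=\max\{1/\sqrt{nm},\,1/(10\Gamma)\}$. We claim that
$$\|r-r'\|_\infty\le2a_1\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_r,\mathbb P_{r'})\le\tfrac12.$$
If $a_1=1/\sqrt{nm}$, each of the at most $nm$ answers contributes relative entropy at most $a_1^2/2$, and Pinsker's inequality applies. Otherwise Lemma B.4 gives total variation at most $2(e^{1/5}-1)<\frac12$.

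Let $\theta$ be uniform on $\{\pm a\}^s$, where $a=\min\{a_0,a_1\}$. Changing one sign changes $\langle x,\theta\rangle$ by at most $2a$. So each sign is estimated wrongly with probability at least $1/4$, and the risk is at least $sa^2/4$.

For the last assertion, take the constant functions $r=a_1$ and $r'=-a_1$, noting that $a_1\le1$. If $N$ labels are supplied, the two ideal label sequences have total variation at most $0.7$. Their Bernoulli parameters differ by order $a_1$, so $N\le C/a_1^2$. ∎

### B.5 Proof of Theorem 4.7

(a) By Theorem 4.6, we may assume $nm\ge s$. Use the prior and notation of Section B.3. Let $M^{(i)}$ be the output after resampling the labels of annotator $i$ on the same comparisons. Then
$$\mathbb E\langle M^{(i)}-\theta,S_i\rangle=0,\qquad\mathbb E\langle M^{(i)}-\theta,S_i\rangle^2\le\tfrac14\,\mathbb E\sum_j\langle M-\theta,x_{ij}\rangle^2.$$
The $nm\times s$ design matrix has expected squared operator norm at most $Cnm$ [23, Theorem 4.4.5]. Apply (7) conditionally on the data, with $R=2asm$, and sum over $i$:
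$$\sum_i\mathbb E\langle M-\theta,S_i\rangle\le C\varepsilon an\sqrt{sm}+4\delta nmas\le C\varepsilon an\sqrt{sm}+s/4.$$
For $a=\min\{a_0,\,c\sqrt s/(n\varepsilon\sqrt m)\}$, this is less than $s/2$. By (6), the risk exceeds $sa^2/40$.

(b) By Theorem 4.6, we may assume $s\ge64$. Put
$$a=\min\Big\{a_0,\ \frac{\sqrt s}{100\,\Gamma\sqrt{\log(8nm)}}\Big\},\qquad\tau=a\sqrt{2s\log(8nm)},$$
so that $\Gamma\tau<s/64$. Suppose the risk is at most $sa^2/32$. Draw $\theta$ and $v$ independently and uniformly from $\{\pm a\}^s$. Let $E$ be the event $\|M-\theta\|^2\le sa^2/8$. Define
$$r_0(x)=\langle x,\theta\rangle,\qquad r_2(x)=\langle x,\theta-v\rangle,\qquad r_1(x)=r_2(x)+\mathrm{clip}_{[-\tau,\tau]}\langle x,v\rangle.$$
All probabilities below are averaged over $(\theta,v)$.

Under $r_0$, Markov's inequality gives $\mathbb P(E)\ge3/4$. The questions in this run are independent of $v$. By Hoeffding's inequality, with probability at least $3/4$ they all satisfy $|\langle x,v\rangle|\le\tau$. On such questions $r_1=r_0$. Coupling the two runs gives $\mathbb P(E)\ge1/2$ under $r_1$.

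Under $r_2$, the output depends on $(\theta,v)$ only through $\theta-v$. Given $\theta-v$, the signs of $\theta$ on the coordinates where $\theta_j=v_j$ are independent and uniform. So the number of sign errors dominates $\mathrm{Bin}(s,\frac14)$, and $\mathbb P(E)\le e^{-s/32}$.

Since $\|r_1-r_2\|_\infty\le\tau$, Lemma B.4 with $\delta=0$ gives $\frac12\le e^{\Gamma\tau-s/32}<e^{-s/64}\le e^{-1}$. This is a contradiction, so the risk exceeds $sa^2/32$. ∎

## Limitations

The privacy guarantees need a trusted curator and a secret assignment. They also require that an annotator's answer depend only on the comparison in front of her, and not on her other questions. Accuracy is proved for annotators who share one preference model. The active protocol further assumes that repeated or interchangeable comparisons receive independent labels.

The passive rate for $n\varepsilon\ll\sqrt s$ and large $m$ remains open. Constants and logarithms have not been optimized, and we report no experiments.
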